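# Displaced limits and sharp constants for a relaxed extragradient method with a monotone mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Kang proved strong convergence of a relaxed extragradient method for two inverse strongly monotone mappings and a strict pseudocontraction. Its limit solves $x^*=P_\Omega Qx^*$, where $Q$ is a $\rho$-contraction. We study what survives for monotone $L$-Lipschitz mappings on a bounded closed convex set. Planar examples show that neither two different mappings nor a general fixed point constraint can be allowed. With one mapping, no fixed point constraint and suitable bounds on the steps and weights, the method still converges strongly if $\rho<(1+\mu^2L^2)^{-1/2}$, where $\mu$ is the first step. However, $P_\Omega$ must be replaced by a different, explicit retraction. An example in $\mathbb R^4$ shows that the bound on $\rho$ cannot be increased. For $N$ equal steps of total length $h/L$, the least admissible averaging weight is asymptotic to $(h/2)^2/(N\sin^2(h/2))$ as $N\to\infty$ if $0<h<2\pi$. If $h\ge2\pi$ and $N$ is large, no constant weight is admissible.

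*Keywords:* Variational inequality; Monotone mapping; Viscosity approximation; Sharp constant

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex. The variational inequality of a mapping $A:C\to H$ asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$
We write $VI(A,C)$ for its solution set. Given a second mapping $B$ and $\lambda,\mu>0$, Ceng, Wang and Yao [1] identified the solutions of a system of two variational inequalities with the fixed points of $G=P_C(I-\lambda A)P_C(I-\mu B)$. The system with $A=B$ is due to Verma [2].

Yao, Liou and Kang [3] combined $G$ with a strict pseudocontraction $S:C\to C$ and a $\rho$-contraction $Q:C\to C$:
$$\begin{cases}y_n=\alpha_nQx_n+(1-\alpha_n)Gx_n,\\ x_{n+1}=\beta_nx_n+\gamma_nGx_n+\delta_nSy_n.\end{cases}\tag{1.2}$$
For inverse strongly monotone $A,B$, for $\rho<1/2$ and for suitable parameters, they proved that $x_n\to x^*=P_\Omega Qx^*$, provided that $\Omega=\operatorname{Fix}(S)\cap\operatorname{Fix}(G)$ is nonempty. Later variants such as [4] also use inverse strongly monotone mappings in the system. Korpelevich's extragradient method [5] needs only monotonicity and Lipschitz continuity, and so does its viscosity version [6]. It is natural to ask whether the same is true of (1.2).

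For $A=B$, $\lambda=\mu$, $S=I$ and $\alpha_n=0$, the scheme is a projected form of the Lookahead method [7,8]. Pethick, Xie and Cevher [9] proved convergence of Lookahead with two forward steps for monotone Lipschitz mappings without constraints. Sanyal et al. [10] tested the unprojected method with any number of steps on plane rotations. They stated a corresponding convergence theorem in $\mathbb R^d$, under a standing assumption that the Jacobians are normal. Both arguments rest on Fejér monotonicity, which can fail once projections are present (Example 3.6).

In this paper we show that, for merely monotone mappings, (1.2) can fail for all step sizes if $A\ne B$ or $S\ne I$ (Examples 3.7 and 3.8). We then treat the remaining case, allowing $N\ge2$ steps:
$$S=I,\qquad G=P_C(I-\lambda_NA)\cdots P_C(I-\lambda_1A),\qquad \mu:=\lambda_1. \tag{1.3}$$
Here $\lambda_i>0$ and $A$ is monotone and $L$-Lipschitz. From now on $\Omega=VI(A,C)$. Put
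$$\Lambda=\sum_i\lambda_i,\qquad \beta^*=\frac{\sum_i\lambda_i^2}{\Lambda^2},\qquad \sigma=\sqrt{1+\mu^2L^2},\qquad \kappa(h)=\frac{(h/2)^2}{\sin^2(h/2)}.$$
We assume $\beta_n\ge\beta$, where $\beta\in(0,1)$ satisfies one of the following conditions:

- **(A)** $\beta\ge\beta^*+20\Lambda L$.
- **(B)** $N=2$, $\lambda_1=\lambda_2$ and $\beta>\frac12+4\mu^2L^2$.
- **(C)** The steps are equal, $\Lambda L\le h<2\pi$, $N\beta\ge\bar\kappa>\kappa(h)$, and $N\ge N_0(h,\bar\kappa)$, the number given by Lemma 3.4.

Under these conditions and the usual ones on $\alpha_n$ and $\delta_n$, Theorem 3.5 shows that $x_n\to x^*=\Pi Qx^*$ whenever $\rho<1/\sigma$, where
$$\Pi u=\operatorname*{argmin}_{q\in\Omega}\Big\{\tfrac12\|q-u\|^2-\mu\langle Aq,u-q\rangle\Big\},\quad u\in C. \tag{1.4}$$
For inverse strongly monotone $A$ we have $\Pi=P_\Omega$, in agreement with [3]. In general the two retractions differ, even for linear $A$. The limit then depends on the first step, but not on the other steps or on the weights.

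The constant $1/\sigma$ is best possible (Example 3.6), and so are $2\pi$ and $\kappa(h)$ in (C) (Corollary 3.10). We do not settle the borderline case $\rho=1/\sigma$ or the exact range of steps for fixed $N$.

The proofs use Fukushima's regularized gap function [11], differences of such functions as in [12], and a subsequence argument in the manner of Maingé [6]. The constant $2\pi$ was suggested by Yorke's lower bound $2\pi/L$ for the periods of Lipschitz differential equations [13].

## 2. Preliminaries

Let $A:C\to H$ be monotone and $L$-Lipschitz, with $L>0$. Then $\Omega$ is nonempty, closed and convex. By Minty's lemma, $q\in C$ belongs to $\Omega$ if and only if $\langle Ay,y-q\rangle\ge0$ for all $y\in C$; see [14, Chapter III]. Monotonicity and (1.1) give
$$\langle Aq,q'-q\rangle=0,\quad\forall q,q'\in\Omega. \tag{2.1}$$

For $t>0$ and $x\in C$ define
$$w_t(x)=\frac{x-P_C(x-tAx)}t,\qquad g_t(x)=\max_{y\in C}\Big\{\langle Ax,x-y\rangle-\frac{\|x-y\|^2}{2t}\Big\}.$$
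The mapping $w_t$ is $(2/t+L)$-Lipschitz and vanishes exactly on $\Omega$. With $w=w_t(x)$, the maximum is attained at $x-tw$, so $g_t(x)=t\langle Ax,w\rangle-\frac t2\|w\|^2$. The characterization of the projection reads
$$\langle Ax-w,\,y-(x-tw)\rangle\ge0,\quad\forall y\in C. \tag{2.2}$$

The first lemma records standard estimates.

**Lemma 2.1.** *Let $x,x'\in C$, $w=w_t(x)$ and $b=Ax'-Ax$. Then*
$$g_t(x')-g_t(x)\le\langle Ax-w,x'-x\rangle+t\langle w,b\rangle+\tfrac t2\|b\|^2. \tag{2.3}$$
*If $0<r\le t$, then $0\le g_r\le g_t$ and $\|w_t(x)\|\le\|w_r(x)\|$.*

**Proof.** Write $Ax'=(Ax-w)+(w+b)$. By (2.2), for $y\in C$,
$$\langle Ax',x'-y\rangle-\frac{\|x'-y\|^2}{2t}\le\langle Ax-w,x'-x+tw\rangle+\frac t2\|w+b\|^2.$$
This gives (2.3). The inequalities $0\le g_r\le g_t$ follow from the definition. Adding two instances of (2.2) gives $\langle w_r-w_t,tw_t-rw_r\rangle\ge0$ at $x$. Hence $(\|w_r\|-\|w_t\|)(t\|w_t\|-r\|w_r\|)\ge0$, which excludes $\|w_t\|>\|w_r\|$. □

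**Lemma 2.2.** *Let $x_n\in C$, $x_n\rightharpoonup q$ and $w_\mu(x_n)\to0$. Then $q\in\Omega$, and*
$$\limsup_{n\to\infty}\langle Ax_n,u-p\rangle\le\langle Aq,u-p\rangle,\quad\forall u\in C,\ p\in\Omega.$$

**Proof.** Since $C$ and $A(C)$ are bounded, (2.2) gives $\limsup\langle Ax_n,x_n-y\rangle\le0$ for every $y\in C$. Monotonicity and Minty's lemma yield $q\in\Omega$. For $p'\in\Omega$ we have $\langle Ax_n,x_n-p'\rangle\ge0$, so this quantity tends to $0$. In particular, $\langle Ax_n,q-p\rangle\to0=\langle Aq,q-p\rangle$.

Put $y_\theta=q+\theta(u-q)$ for $0<\theta\le1$. From $\langle Ax_n,y_\theta-x_n\rangle\le\langle Ay_\theta,y_\theta-x_n\rangle$ we obtain $\limsup\langle Ax_n,u-q\rangle\le\langle Ay_\theta,u-q\rangle$. Let $\theta\to0$. □

## 3. Main results

We begin with the retraction that describes the limit. Put $J=I+\mu A$.

**Lemma 3.1.** *For $u\in C$, the minimizer $p=\Pi u$ in (1.4) exists and is unique. It is characterized by $p\in\Omega$ and*
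$$\langle u-p,Jq-Jp\rangle\le0,\quad\forall q\in\Omega. \tag{3.1}$$
*The mapping $\Pi$ is a $\sigma$-Lipschitz retraction of $C$ onto $\Omega$, and*
$$\|\Pi u-P_\Omega u\|\le\mu L\operatorname{dist}(u,\Omega). \tag{3.2}$$
*If $A$ is inverse strongly monotone, then $\Pi=P_\Omega$ on $C$.*

**Proof.** Put $\psi(q)=\langle Aq,u-q\rangle$. Let $q$ be a convex combination of $q_1,q_2\in\Omega$, and let $y_\theta=q+\theta(u-q)$. By (2.1) and monotonicity,
$$\theta\psi(q_j)=\langle Aq_j,y_\theta-q_j\rangle\le\langle Ay_\theta,y_\theta-q_j\rangle.$$
Take the same convex combination of these inequalities, divide by $\theta$ and let $\theta\to0$. This shows that $\psi$ is concave on $\Omega$.

The function in (1.4) is therefore continuous and strongly convex. Its unique minimizer $p$ is characterized by $\langle u-p,q-p\rangle+\mu(\psi(q)-\psi(p))\le0$ for all $q\in\Omega$. By (2.1), this is (3.1). In particular, $\Pi$ fixes each point of $\Omega$.

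Let $p'=\Pi u'$. By (2.1), $p-p'$ is orthogonal to $Ap-Ap'$. Adding two instances of (3.1) gives
$$\|p-p'\|^2\le\langle u-u',Jp-Jp'\rangle\le\sigma\|u-u'\|\,\|p-p'\|.$$
For $q=P_\Omega u$, add $\langle u-q,p-q\rangle\le0$ to (3.1) and use (2.1). This gives $\|p-q\|^2\le\mu\langle u-q,Ap-Aq\rangle$, and (3.2) follows. Finally, an inverse strongly monotone $A$ is constant on $\Omega$ by (2.1), and then (3.1) characterizes $P_\Omega u$. □

For $x\in C$ put $z_0=x$ and
$$z_i=P_C(z_{i-1}-\lambda_iAz_{i-1}),\qquad \xi_i=\frac{z_{i-1}-z_i}{\lambda_i},\qquad \nu_i=\xi_i-Az_{i-1}.$$
By (2.2),
$$\langle\nu_i,y-z_i\rangle\le0\quad(y\in C),\qquad a_i:=-\langle\nu_i,\xi_i\rangle\ge0. \tag{3.3}$$
We shall use the following functions of $x$:
$$e=x-Gx=\sum_{i=1}^N\lambda_i\xi_i,\qquad R^2=\sum_{i=1}^N\lambda_i\|\xi_i\|^2,\qquad E=\sum_{i=1}^N\lambda_i^2(\|\xi_i\|^2+2a_i).$$

We say that **condition (D)** holds if there are $K,t\ge2\mu$, constants $c,M>0$, and a Lipschitz function $f$ on $C$ with $0\le f\le MR$, such that $\Phi=Kg_t+f^2$ satisfies
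$$\frac{\Phi(x-se)-\Phi(x)}s+E-(1-s)\|e\|^2\le-(K-2\mu)\mu a_1-cR^2 \tag{3.4}$$
for all $x\in C$ and $0<s\le1-\beta$.

Multiplying $A$ by a positive number and dividing all steps by that number changes neither $G$, $\Pi$, $\sigma$ nor the validity of (D). We may therefore normalize $\Lambda$. If $\Lambda=1$, then $\|e\|\le R$.

**Lemma 3.2.** *Each of (A) and (B) implies (D).*

**Proof.** Normalize $\Lambda=1$ in case (A) and $\lambda_1=\lambda_2=1$ in case (B). Take $t=3$ and $f=0$, and put
$$w=w_3(x),\quad u_i=\xi_i-w,\quad B_i=Az_{i-1}-Ax,\quad \eta_i=u_i-B_i,\quad b=\frac{A(x-se)-Ax}s.$$
Then $\langle b,e\rangle\le0$ and $\|b\|\le L\|e\|$.

Since $\eta_i=\nu_i+Ax-w$, inequalities (2.2) and (3.3) give $\langle\eta_i,z_i-x+3w\rangle\ge0$. Equivalently,
$$\Big(3-\sum_{j\le i}\lambda_j\Big)\langle\eta_i,w\rangle\ge\Big\langle\eta_i,\sum_{j\le i}\lambda_ju_j\Big\rangle. \tag{3.5}$$
Also $\langle Ax-w,\xi_i\rangle=a_i+\langle\eta_i,u_i+w\rangle$. So (2.3) yields
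$$\frac{g_3(x-se)-g_3(x)}s\le-\sum_i\lambda_i\big(a_i+\langle\eta_i,u_i+w\rangle\big)+3\langle w,b\rangle+\frac{3s}2\|b\|^2. \tag{3.6}$$

*Case (A).* Put $d^2=\sum\lambda_i\|u_i\|^2$. Then
$$\|w-e\|\le d,\qquad R^2-\|e\|^2=\sum\lambda_i\|\xi_i-e\|^2\le d^2,\qquad \|B_i\|\le LR.$$
By (3.5), $\langle\eta_i,w\rangle\ge-\frac12d\|\eta_i\|$. Hence
$$\sum\lambda_i\langle\eta_i,u_i+w\rangle\ge d^2-LRd-\tfrac12d(d+LR).$$
Moreover, $\langle w,b\rangle\le\langle w-e,b\rangle\le LRd$. The right side of (3.6) is therefore at most
$$-\sum\lambda_ia_i-\tfrac12d^2+\tfrac92LRd+\tfrac32L^2R^2\le-\sum\lambda_ia_i-\tfrac14d^2+22L^2R^2.$$

Let $\Delta=\beta-\beta^*$. Minkowski's inequality gives
$$\sum\lambda_i^2\|\xi_i\|^2\le(\sqrt{\beta^*}\|e\|+d)^2\le\Big(\beta^*+\frac\Delta2\Big)\|e\|^2+\Big(1+\frac{2\beta^*}\Delta\Big)d^2.$$
Since $1+\Delta/2+2\beta^*/\Delta\le2/\Delta$, it follows that
$$\sum\lambda_i^2\|\xi_i\|^2-\beta\|e\|^2\le-\frac\Delta2R^2+\frac2\Delta d^2.$$
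With $K=8/\Delta$, the left side of (3.4) is at most
$$-\sum(K-2\lambda_i)\lambda_ia_i-\Big(\frac\Delta2-\frac{176L^2}\Delta\Big)R^2.$$
As $K>2$ and $L\le\Delta/20$, condition (D) follows.

*Case (B).* Take $K=2$. Here $B_1=0$, and (3.5) gives
$$\sum\langle\eta_i,u_i+w\rangle\ge\tfrac32\|u_1\|^2+\langle u_2-B_2,u_1+2u_2\rangle.$$
Put $u=u_1+u_2=e-2w$ and $v=u_1-u_2=\xi_1-\xi_2$. Then $2R^2=\|e\|^2+\|v\|^2$. By (3.6), the left side of (3.4) is at most $(\frac12-\beta)\|e\|^2+3s\|b\|^2+X$, where
$$X=-\tfrac94\|u\|^2+\big\langle u,3(B_2-b)+\tfrac12v\big\rangle-\tfrac34\|v\|^2-\langle B_2,v\rangle.$$
Maximizing over $u$ and applying Young's inequality, we get
$$X\le\|B_2-b\|^2-\tfrac13\langle2B_2+b,v\rangle-\tfrac{13}{18}\|v\|^2\le3\|B_2\|^2+\tfrac32\|b\|^2-\tfrac23\|v\|^2.$$
Now $s\le\frac12$ and $3\|B_2\|^2\le\frac34L^2\|e+v\|^2\le L^2\|e\|^2+3L^2\|v\|^2$. So the left side of (3.4) is at most
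$$-(\beta-\tfrac12-4L^2)\|e\|^2-(\tfrac23-3L^2)\|v\|^2.$$
Both brackets are positive, because (B) forces $L^2<1/8$. □

In the next two lemmas $\lambda_i=\lambda=1/N$, and $A$ is monotone and $h$-Lipschitz. The mappings $I-\lambda A$ and $T=P_C(I-\lambda A)$ are $\vartheta$-Lipschitz, where $\vartheta^2=1+h^2\lambda^2$. We define $z_i=T^ix$, $\xi_i$ and $\nu_i$ for all $i\ge1$, so that $\|\xi_{i+1}\|\le\vartheta\|\xi_i\|$.

For a fixed integer $\ell$, we have $\vartheta^{(\ell+1)N}\to1$ as $N\to\infty$. Thus, for large $N$,
$$T^i\text{ is 2-Lipschitz for }i\le(\ell+1)N,\qquad \|\xi_j\|\le2R\text{ for }N\le j\le(\ell+1)N. \tag{3.7}$$
The following lemma bounds the eventual speed of an orbit by its first chord $e$.

**Lemma 3.3.** *Let $0<h<2\pi$ and $\varepsilon>0$. There are integers $\ell\ge2$ and $N_1$, depending only on $h$ and $\varepsilon$, such that for $N\ge N_1$ and all $x\in C$,*
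$$\|\xi_j\|^2\le\kappa(h)\|e\|^2+\varepsilon R^2,\qquad \ell N<j\le(\ell+1)N.$$

**Proof.** Let $2\le m\le N/2$ and $\tau=m\lambda$. For $i\ge1$ and vectors $v_{i+1},\dots,v_{i+m}$ with mean $\bar v$, write
$$\operatorname{Var}_i(v_j)=\frac1m\sum_j\|v_j-\bar v\|^2=\frac1{m^2}\sum_{j<j'}\|v_j-v_{j'}\|^2.$$
On this window $\bar\xi=(z_i-z_{i+m})/\tau$. By (3.3) and the identity $z_j+\lambda\nu_j=(I-\lambda A)z_{j-1}$,
$$\langle\nu_j,\xi_j-\bar\xi\rangle\le\frac{\langle\nu_j-\nu_i,z_j-z_i\rangle}\tau\le\frac{\vartheta^2\|z_{j-1}-z_{i-1}\|^2-\|z_j-z_i\|^2}{2\lambda\tau}.$$
Insert $\xi_j=Az_{j-1}+\nu_j$ as the first factor in $\operatorname{Var}_i(\xi_j)=\frac1m\sum\langle\xi_j,\xi_j-\bar\xi\rangle$. Young's inequality then gives
$$\operatorname{Var}_i(\xi_j)\le\operatorname{Var}_i(Az_{j-1})+\frac1{\tau^2}\sum_{k=1}^m\big(\vartheta^2\|z_{i+k-1}-z_{i-1}\|^2-\|z_{i+k}-z_i\|^2\big). \tag{3.8}$$

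Put $n=(\ell-1)N$ and $r^2=\frac1n\sum_{j=N+1}^{\ell N}\|\xi_j\|^2$. By (3.7), $r\le2R$. We sum (3.8) over $N\le i\le\ell N-m$. For $0\le k<k'<m$, the Cauchy–Schwarz inequality gives
$$\sum_i\|z_{i+k}-z_{i+k'}\|^2\le\lambda^2(k'-k)^2nr^2.$$
Also $m^{-2}\sum_{k<k'}(k'-k)^2=(m^2-1)/12$. The last sum in (3.8) telescopes in $i$, apart from terms carrying the factor $\vartheta^2-1=h^2\lambda^2$. Each squared distance in it is at most $4\tau^2R^2$. Consequently
$$\frac1n\sum_i\operatorname{Var}_i(\xi_j)\le\frac{h^2\tau^2}{12}r^2+\Big(\frac4{\ell-1}+\frac{4h^2}N\Big)R^2. \tag{3.9}$$

Regard $\xi_{N+1},\dots,\xi_{\ell N}$ as one period of an $n$-periodic sequence. By Parseval's identity, there is a positive measure $\Sigma$ on $[-\pi,\pi]$, of mass $r^2$, with the following property. For each $k$, the average of $\|\bar\xi\|^2$ over the $n$ cyclic windows of length $k$ is $\int F_k\,d\Sigma$, where
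$$F_k(\omega)=\frac{\sin^2(k\omega/2)}{k^2\sin^2(\omega/2)},\qquad F_k(0)=1.$$
For $k\le N$, fewer than $N$ of these windows wrap around. On each of them, both the variance and the squared mean are at most $4R^2$. A window of length $N$ that does not wrap around has mean $T^ix-T^iGx$ for some $i\le\ell N$. Together with (3.9), this gives
$$\int F_N\,d\Sigma\le\vartheta^{2\ell N}\|e\|^2+\frac{4R^2}{\ell-1},\qquad \int(1-F_m)\,d\Sigma\le\frac{h^2\tau^2}{12}r^2+\Big(\frac8{\ell-1}+\frac{4h^2}N\Big)R^2. \tag{3.10}$$

Let $Y(\omega)=\min\{N^2\omega^2,4\pi^2\}$. We claim that
$$1-F_m\ge\Big(\frac{\sin\pi\tau}{\pi\tau}\Big)^2(1-m^{-2})\frac{\tau^2}{12}Y. \tag{3.11}$$
For $|\omega|\le2\pi/N$ this follows from
$$1-F_m(\omega)=m^{-2}\sum_{0\le k<k'<m}4\sin^2\frac{(k'-k)\omega}2.$$
For larger $|\omega|$ we have $F_m(\omega)\le F_m(2\pi/N)$. Indeed, $F_m$ decreases on $[0,2\pi/m]$ and is at most $1/4$ on $[2\pi/m,\pi]$, while $F_m(2\pi/N)\ge4/\pi^2$. This proves (3.11).

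Given $\varepsilon'>0$, take $m=\lfloor\tau_0N\rfloor$. Choose first $\tau_0$ small, then $\ell$ large, and then $N$ large. By (3.10) and (3.11),
$$\int F_N\,d\Sigma\le\|e\|^2+\varepsilon'R^2,\qquad \int(Y-h^2)\,d\Sigma\le\varepsilon'R^2.$$
The function
$$\varphi(y)=\frac{\sin^2(\sqrt y/2)}{y/4}=\prod_{k\ge1}\Big(1-\frac y{4\pi^2k^2}\Big)^2$$
is convex and decreasing on $[0,4\pi^2]$, since its factors are nonnegative, convex and decreasing there. Hence
$$F_N\ge\varphi(Y)\ge\varphi(h^2)-|\varphi'(h^2)|(Y-h^2).$$
Integration gives $\varphi(h^2)r^2\le\|e\|^2+(1+|\varphi'(h^2)|)\varepsilon'R^2$. Finally, $\varphi(h^2)=1/\kappa(h)$, and $\|\xi_j\|\le\vartheta^{\ell N}r$ for $\ell N<j\le(\ell+1)N$. The lemma follows for small $\varepsilon'$ and large $N$. □

**Lemma 3.4.** *Let $0<h<2\pi$ and $\bar\kappa>\kappa(h)$. There is $N_0=N_0(h,\bar\kappa)$ such that (C) implies (D).*

**Proof.** Normalize $\Lambda=1$. Choose $q>1$ with $q\kappa(h)<\bar\kappa$, and put $4c_0=1-1/q$. Choose $t>0$ with $2th+th^2\le c_0$. Let $\ell$ be given by Lemma 3.3 for $\varepsilon=c_0/q$. Let $N$ be so large that this lemma and (3.7) apply and $t\ge2\lambda$. Define
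$$W(x)=\lambda\sum_{i=0}^{N-1}\|w_t(T^ix)\|^2,\qquad \Psi=2g_t+q\sum_{j=0}^{\ell-1}W\circ G^j,\qquad \Phi=\lambda\Psi.$$
By Lemma 2.1, $\|w_t(z_{i-1})\|\le\|\xi_i\|$ and
$$\begin{aligned}2\big(g_t(z_i)-g_t(z_{i-1})\big)+\lambda(\|\xi_i\|^2+2a_i)&\le\lambda\big(2\|w_t(z_{i-1})\|\,\|\xi_i\|-(1-c_0)\|\xi_i\|^2\big)\\&\le\lambda\big(q\|w_t(z_{i-1})\|^2-3c_0\|\xi_i\|^2\big).\end{aligned}$$
Sum over $i=1,\dots,N$ and apply Lemma 3.3. This gives
$$\Phi(Gx)-\Phi(x)+E\le\lambda\big(qW(G^\ell x)-3c_0R^2\big)\le\lambda\big(q\kappa(h)\|e\|^2-2c_0R^2\big). \tag{3.12}$$

Next we pass from $Gx$ to $x-se$. The constants $M_1,M_2$ below depend only on $h,t,\ell,q$. Let $y\in[x,Gx]$ and $0\le i<\ell N$. Since $\|w_t(T^iGx)\|\le2R$ and $\|y-Gx\|\le R$, (3.7) gives $\|w_t(T^iy)\|\le M_1R$. Together with (2.3), this shows that $y\mapsto\Psi(y)-2\langle Ax,y\rangle$ is $M_2R$-Lipschitz on $[x,Gx]$. Therefore
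$$\Psi(x-se)\le(1-s)\Psi(x)+s\Psi(Gx)+2M_2s(1-s)R\|e\|.$$
We have $1-s\ge\bar\kappa\lambda$ and
$$2M_2(1-s)R\|e\|\le c_0R^2+\frac{M_2^2}{c_0}(1-s)\|e\|^2.$$
By (3.12), the left side of (3.4) is thus at most
$$-c_0\lambda R^2-(1-s)\Big(1-\frac{q\kappa(h)}{\bar\kappa}-\frac{\lambda M_2^2}{c_0}\Big)\|e\|^2.$$
The bracket is positive for large $N$. So (3.4) holds with $K=2\lambda=2\mu$ and $f^2=\lambda q\sum_{j<\ell}W\circ G^j$. The function $f$ is the norm of a Lipschitz mapping into $H^{\ell N}$, and the bound $\|w_t(T^ix)\|\le M_1R$ gives $f\le MR$ for some $M$. □

**Theorem 3.5.** *Let $C\subset H$ be nonempty, bounded, closed and convex, and let $A:C\to H$ be monotone and $L$-Lipschitz. Let $S$ and $G$ be given by (1.3), and let $\beta\in(0,1)$ satisfy (A), (B) or (C). Let $Q:C\to C$ be a $\rho$-contraction with*
$$\rho\sqrt{1+\mu^2L^2}<1.$$
*Suppose that $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ satisfy*

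(i) *$\beta_n+\gamma_n+\delta_n=1$ and $\beta_n\ge\beta$ for all $n$;*

(ii) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(iii) *$\liminf_n\delta_n>0$.*

*Then $\operatorname{Fix}(G)=\Omega$. For every $x_0\in C$, the sequence (1.2) converges strongly to the unique point $x^*$ with $x^*=\Pi Qx^*$.*

**Proof.** Normalize $\Lambda=1$. Condition (D) holds by Lemmas 3.2 and 3.4. If $e=0$, then (3.4) forces $R=0$, so $\operatorname{Fix}(G)=\Omega$. By Lemma 3.1, $\Pi Q$ is a contraction. Let $p$ be its fixed point.

With $s_n=1-\beta_n$ and $\varepsilon_n=\alpha_n\delta_n$, the iteration reads
$$x_{n+1}=(1-s_n)x_n+s_nGx_n+\varepsilon_n(Qx_n-Gx_n).$$
Here $\liminf s_n>0$, $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. For a fixed large $n$ write
$$x=x_n,\quad x'=x_{n+1},\quad s=s_n,\quad\varepsilon=\varepsilon_n,\quad\tilde x=x-se,\quad d=Qx-Gx.$$
Thus $x'=\tilde x+\varepsilon d$. All $O$-constants below are independent of $n$. The argument has four steps.

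*Step 1. The function $U(y)=\|y-p\|^2-2\mu\langle Ap,y-p\rangle$ satisfies*
$$U(\tilde x)\le U(x)+s\big(E-(1-s)\|e\|^2\big). \tag{3.13}$$

By (3.3) with $y=p$,
$$\|z_i-p\|^2\le\|z_{i-1}-p\|^2-2\lambda_i\langle Az_{i-1},z_{i-1}-p\rangle+\lambda_i^2(\|\xi_i\|^2+2a_i).$$
Since $\langle Az,z-p\rangle\ge\langle Ap,z-p\rangle\ge0$ on $C$, summation gives $U(Gx)\le\|Gx-p\|^2\le U(x)+E$. Now use $U(\tilde x)=(1-s)U(x)+sU(Gx)-s(1-s)\|e\|^2$.

*Step 2. For each fixed $r>0$,*
$$g_r(x')-g_r(x)\ge-s\mu a_1-sr\Big(L^2+\frac1{2\mu}\Big)R^2+\varepsilon\langle Ax',d\rangle-O(\varepsilon^2). \tag{3.14}$$

Let $w=w_r(x)$ and $b=Ax'-Ax$. In the definition of $g_r(x')$, use the point $y=(1-s)(x-rw)+sGx\in C$. Then $x'-y=(1-s)rw+\varepsilon d$, so
$$g_r(x')\ge(1-s)g_r(x)+\varepsilon\langle Ax',d\rangle+(1-s)\Big[\langle rb-\varepsilon d,w\rangle+\frac{rs}2\|w\|^2\Big]-\frac{\varepsilon^2\|d\|^2}{2r}.$$
Since $\|b\|\le L(sR+\varepsilon\|d\|)$, the square bracket is at least
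$$-\frac{\|rb-\varepsilon d\|^2}{2rs}\ge-srL^2R^2-O(\varepsilon^2).$$
By (2.2), $\langle Ax,x-y\rangle\le\mu a_1+\langle\xi_1,x-y\rangle$ for all $y\in C$. Hence $g_r(x)\le\mu a_1+\frac r2\|\xi_1\|^2\le\mu a_1+\frac r{2\mu}R^2$. This proves (3.14).

*Step 3. There is a continuous function $V$ on $C$ with $V(p)=0$ and $V(y)\ge\frac12\|y-p\|^2$ such that, for some $c'>0$ and all large $n$,*
$$V(x_{n+1})\le V(x_n)-c'R(x_n)^2+2\varepsilon_n\Theta_n+O(\varepsilon_n^2), \tag{3.15}$$
*where $\Theta_n=\langle Jx_n-Jp,Qx_n-x_n\rangle$.*

Fix $r\in(0,t]$ with $(K-2\mu)r(L^2+\frac1{2\mu})\le c/2$, and put
$$V=U+\Phi-(K-2\mu)g_r.$$
Then $V$ is continuous and $V(p)=0$. We have $g_r\le g_t$, $t\ge2\mu$ and $g_t(y)\ge\langle Ap,y-p\rangle-\|y-p\|^2/(2t)$. Therefore
$$V(y)\ge U(y)+2\mu g_t(y)\ge\tfrac12\|y-p\|^2.$$

Both $\|w_t(\tilde x)\|$ and $f(\tilde x)$ are $O(R)$. Using (2.3), we obtain
$$\begin{aligned}U(x')-U(\tilde x)&=2\varepsilon\langle\tilde x-Jp,d\rangle+O(\varepsilon^2),\\ \Phi(x')-\Phi(\tilde x)&\le K\varepsilon\langle A\tilde x,d\rangle+O(\varepsilon R+\varepsilon^2).\end{aligned}$$
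Combine these with (3.4), (3.13) and (3.14). The terms containing $a_1$ cancel. The points $\tilde x$, $x'$ and $Gx$ lie within $O(R+\varepsilon)$ of $x$, so
$$V(x')\le V(x)-\frac{cs}2R^2+2\varepsilon\langle Jx-Jp,Qx-x\rangle+O(\varepsilon R+\varepsilon^2).$$
Young's inequality gives (3.15).

*Step 4. $x_n\to p$.*

For $y\in C\setminus\{p\}$ put $k=\mu\langle Ay-Ap,y-p\rangle/\|y-p\|^2\ge0$. Then
$$\langle Jy-Jp,y-p\rangle=(1+k)\|y-p\|^2,\qquad \|Jy-Jp\|\le(\sigma+k)\|y-p\|.$$
It follows that
$$\Theta_n\le-(1-\rho\sigma)\|x_n-p\|^2+\langle Jx_n-Jp,Qp-p\rangle. \tag{3.16}$$

Fix $\eta>0$. We claim that for some $\theta>0$ and all large $n$,
$$V(x_n)\ge\eta\quad\Longrightarrow\quad V(x_{n+1})\le V(x_n)-\theta\varepsilon_n. \tag{3.17}$$
Otherwise there are $n_j\to\infty$ with $V(x_{n_j})\ge\eta$ and $V(x_{n_j+1})>V(x_{n_j})-\varepsilon_{n_j}/j$. By (3.15), $\varepsilon_{n_j}>0$ for large $j$, $R(x_{n_j})\to0$ and $\liminf\Theta_{n_j}\ge0$.

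We may assume that $x_{n_j}\rightharpoonup q$. Lemma 2.2 and (3.1), both with $u=Qp$, give $q\in\Omega$ and
$$\limsup_j\langle Jx_{n_j}-Jp,Qp-p\rangle\le\langle Jq-Jp,Qp-p\rangle\le0.$$
By (3.16), $x_{n_j}\to p$. Then $V(x_{n_j})\to0$, a contradiction. So (3.17) holds.

Since $\sum\varepsilon_n=\infty$, (3.17) shows that $V(x_n)<\eta$ infinitely often. By (3.15) and (3.17), $V(x_{n+1})\le\max\{V(x_n),2\eta\}$ for all large $n$. Hence $\limsup V(x_n)\le2\eta$. As $\eta$ is arbitrary, $x_n\to p$. □

We now show which hypotheses cannot be relaxed. Unless stated otherwise, the steps and $L$ in the examples are arbitrary positive numbers, and the weights are arbitrary sequences satisfying (i)–(iii) for some $\beta>0$. We keep the notation $s_n,\varepsilon_n$ and identify $\mathbb R^2$ with $\mathbb C$.

**Example 3.6** (The limit is displaced, and the bound on $\rho$ is sharp). Put $m=\mu L$ and $\mathbf 1=(1,1)$. Let $D\subset[2,\infty)^2$ be a closed disc with centre $c$ and radius $2\sigma^2$. In $\mathbb R^2\times\mathbb R^2$ take
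$$C=D\times[0,2m]^2,\qquad A(a,b)=L(-b,a).$$
The mapping $A$ is skew and $L$-Lipschitz. On $C$ we have $b-ma\le0$ coordinatewise. So the first step sends $(a,b)$ to $(P_D(a+mb),0)$, and the later steps fix this point. Together with (1.4), this gives
$$\Omega=D\times\{0\},\qquad G(a,b)=\Pi(a,b)=(P_D(a+mb),0),\qquad P_\Omega(a,b)=(a,0).$$
Thus (3.2) is an equality whenever $a+mb\in D$. Also, for small $\theta>0$, the mapping $\beta I+(1-\beta)G$ moves $(c,\theta\mathbf 1)$ away from the solution $(c-\mathbf 1,0)$, so it is not quasi-nonexpansive.

Now let $1/\sigma<\rho<1$. We construct a $\rho$-contraction for which (1.2) does not converge. Let $P$ be the projection onto the closed unit disc. Fix $\chi_0\in(1,\rho\sigma)$, and let $\chi=\chi_0+\mathrm i\theta$ with $\theta$ real and $|\chi|\le\rho\sigma$. Define
$$k(a)=\chi P(a-c),\qquad Q(a,b)=\Big(c-m^2\mathbf 1+\frac{k(a)}{\sigma^2},\ m\mathbf 1+\frac{mk(a)}{\sigma^2}\Big).$$
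Since $|k|\le\sigma$, the mapping $Q$ sends $C$ into $C$. Its Lipschitz constant is at most $|\chi|/\sigma\le\rho$.

Start from $x_0=(c-\chi_0\mathbf 1/\sqrt2,0)$. Write $x_n=(a_n,b_n)$ and $v_n=a_n+mb_n-c$. By induction, $|v_n|\le\sigma$ and
$$v_{n+1}=(1-\varepsilon_n)v_n+\varepsilon_n\chi P(v_n-mb_n),\qquad |b_{n+1}|\le\beta_n|b_n|+3m\varepsilon_n. \tag{3.18}$$
So $b_n\to0$ uniformly in $\theta$. Choose $n_0$, independent of $\theta$, such that $\sigma m|b_n|\le(\chi_0-1)/2$ for $n\ge n_0$. If $n\ge n_0$ and $|v_n|\ge1/2$, then taking the inner product with $v_n/|v_n|$ gives
$$|v_{n+1}|\ge\frac{1-\varepsilon_n}2+\varepsilon_n\Big(\frac{\chi_0}2-\sigma m|b_n|\Big)\ge\frac12.$$

For $\theta=0$, induction shows that $b_n$ is a nonnegative multiple of $\mathbf 1$ and $v_n=-\chi_0\mathbf 1/\sqrt2$ for all $n$. By continuity, we can fix a small $\theta\ne0$ with $|v_{n_0}|\ge1/2$. Then $|v_n|\ge1/2$ for all $n\ge n_0$.

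If $v_n$ had a limit $v$, then (3.18) and $\sum\varepsilon_n=\infty$ would give $v=\chi Pv$. This is impossible because $v\ne0$ and $\chi\notin\mathbb R$. Hence $\{x_n\}$ does not converge.

**Example 3.7** (Two mappings, and small averaging weights). Let $C$ be the closed unit disc, $Q=0$, $S=I$ and $x_0\ne0$. Let the $j$th step use the monotone mapping $x\mapsto\mathrm i\omega_jx$, where $\omega_j\in[-L,L]$. Suppose that $\zeta=\prod_j(1-\mathrm i\lambda_j\omega_j)$ is not real.

Then $Gx$ is a positive multiple of $\zeta x$, and it equals $\zeta x$ near $0$. Hence $\operatorname{Fix}(G)=\{0\}$ and $x_n\ne0$ for all $n$. Any limit of $\{x_n\}$ lies in $\operatorname{Fix}(G)$. So the sequence does not converge if
$$|\beta_n+(s_n-\varepsilon_n)\zeta|\ge1\quad\text{for all large }n. \tag{3.19}$$

(a) Let $N=2$ and $\omega_1>0>\omega_2$, with $\lambda_1\omega_1+\lambda_2\omega_2\ne0$. Then $\operatorname{Re}\zeta>1$, and (3.19) holds. Thus Theorem 3.5 does not extend to two different monotone mappings.

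(b) Let all $\omega_j$ equal $\omega\in(0,L]$, and let $\beta_n\equiv\beta$. This is the rotation test used in [10]. We have
$$|\beta+(1-\beta)\zeta|^2-1=(1-\beta)\big(|\zeta|^2-1-\beta|1-\zeta|^2\big).$$
So convergence fails whenever
$$|\zeta|^2-1>\beta|1-\zeta|^2. \tag{3.20}$$
If $\zeta$ happens to be real, we first decrease $\omega$ slightly.

Inequality (3.20) holds for small $\omega$ if $\beta<\beta^*$. For $N=2$ with equal steps, it holds at $\omega=L$ if $\beta<\frac12+\frac{\mu^2L^2}{2(4+\mu^2L^2)}$. Therefore $\beta^*$ in (A) cannot be lowered, and the term $\mu^2L^2$ in (B) has the correct order.

**Example 3.8** (A fixed point constraint). Let $C=[0,1]^2$, $A(a,b)=L(-b,a)$, $Q=0$ and $m=\mu L$. Let $G$ be as in (1.3). Let $S$ be the projection onto the segment from $0$ to $(1,\theta)$, where $0<\theta<\min\{m,1\}$.

The set $C'=\{(a,b)\in C:b\le ma\}$ contains this segment and is invariant under (1.2). On $C'$ we have $G(a,b)=(\min\{1,a+mb\},0)$. Hence $\operatorname{Fix}(S)\cap\operatorname{Fix}(G)=\{0\}$.

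For $x_0\in C'\setminus\{0\}$, write $x_n=(a_n,b_n)$. The numbers $v_n=a_n+mb_n$ satisfy
$$v_{n+1}=\beta_nv_n+\Big(\gamma_n+\delta_n(1-\alpha_n)\frac{1+m\theta}{1+\theta^2}\Big)\min\{1,v_n\}.$$
They are positive, and $v_{n+1}\ge\min\{1,v_n\}$ for large $n$. So $x_n$ stays away from the only common solution, although $S$ is a metric projection.

**Corollary 3.9.** *Under the hypotheses of Theorem 3.5, let $Q\equiv u\in C$. Then $x_n\to\Pi u$. The distance from this limit to $P_\Omega u$ is at most $\mu L\operatorname{dist}(u,\Omega)$, and the factor $\mu L$ is attained by a linear mapping in $\mathbb R^4$.*

**Proof.** Combine Theorem 3.5, (3.2) and Example 3.6. □

Finally, consider (1.2)–(1.3) with $N$ equal steps and $\Lambda L=h$. Call $\beta\in(0,1)$ *admissible* if the method with $\beta_n\equiv\beta$ converges strongly for all $H$, $C$, monotone $L$-Lipschitz $A$, constant $Q$, starting points, and weights satisfying (i)–(iii). Let $\beta_N(h)$ be the infimum of the admissible weights.

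**Corollary 3.10.** *If $0<h<2\pi$, then*
$$\lim_{N\to\infty}N\beta_N(h)=\frac{(h/2)^2}{\sin^2(h/2)}.$$
*If $h\ge2\pi$ and $N$ is sufficiently large, then no weight is admissible.*

**Proof.** For $h<2\pi$, Theorem 3.5 with (C) gives $\limsup N\beta_N(h)\le\kappa(h)$.

For the lower bounds, normalize $\Lambda=1$ and take $\omega=\min\{h,2\pi\}$ in Example 3.7(b). Then
$$\zeta=(1-\mathrm i\omega/N)^N=\exp(-\mathrm i\omega)+O(1/N),\qquad N(|\zeta|^2-1)\to\omega^2.$$
If $h<2\pi$, then $N(|\zeta|^2-1)/|1-\zeta|^2\to\kappa(h)$, and (3.20) gives $\liminf N\beta_N(h)\ge\kappa(h)$. If $h\ge2\pi$, then $|1-\zeta|^2=O(N^{-2})$. So for large $N$, (3.20) holds for every $\beta\in(0,1)$. □
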